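\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newcommand{\dd}{{\rm d}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{ex}{Example}

\title{Gradient statistic in nonsmooth log-concave regression:
fractional-order asymptotics and Bartlett-type correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a higher-order theory of tests in linear regression with a known log-concave
error density whose score has finitely many singularities of the form
$\sgn(e-c)|e-c|^{\nu}$, $0\le\nu<1/2$. This covers the asymmetric Laplace laws and the
power exponential laws with exponent in $[1,3/2)$, for which the scale may also be unknown.
The dimension is fixed, and the only condition on the design is that its leverages be
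$O(n^{-1})$. We expand the null distribution functions of the gradient, likelihood ratio and
Wald statistics, allowing nuisance coefficients. The leading error has order $n^{-1/2-\nu}$,
is explicit, and can be removed by a Bartlett-type correction. At this order the likelihood
ratio and Wald tests are always oversized, and the likelihood ratio is never Bartlett
correctable. For every such design the gradient test has the smallest size distortion of
the three. This holds at every level if $\nu=0$, and on a range of levels including 5\% and
10\% if $\nu>0$. If $\nu=0$ and there are no nuisance coefficients, the leading error of
the gradient test vanishes.\\

\noindent{\it Key-words:} Asymptotic expansion; Bartlett-type correction; Gradient
statistic; Laplace regression; Power exponential distribution; Shrinkage argument.
\end{abstract}

\section{Introduction}

The gradient test of Terrell (2002) requires one derivative of the log-likelihood and no
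information matrix. It is therefore a natural candidate for models in which the observed
information is unusable. The theory of its accuracy, however, requires four derivatives and
says nothing about those models. This paper supplies such a theory for a class of
regression models.

Let $y_i=X_i^\top\theta+e_i$, $i=1,\ldots,n$, where the $X_i\in\mathbb R^p$ are fixed and
the errors are independent with density $f=\exp(-\rho)$. Put $\psi=\rho'$ and
$\mathcal I=E\psi(e_1)^2$. The log-likelihood and the score are
\[
L(\theta)=-\sum_i\rho(y_i-X_i^\top\theta),\qquad
U(\theta)=\sum_iX_i\psi(y_i-X_i^\top\theta).
\]
We test $\mathcal H_0:\theta_1=\theta_{10}$, where $\theta=(\theta_1,\theta_2)$ and
$\theta_1$ has dimension $q$. With $\widehat\theta$ and $\widetilde\theta$ the unrestricted
and restricted maximum likelihood estimators, the gradient, likelihood ratio and Wald
statistics are
\[
S=U_1(\widetilde\theta)^\top(\widehat\theta_1-\theta_{10}),\qquad
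\Lambda=2\{L(\widehat\theta)-L(\widetilde\theta)\},\qquad
W=(\widehat\theta_1-\theta_{10})^\top K_{11.2}(\widehat\theta_1-\theta_{10}).
\]
Here $K=\mathcal I\sum X_iX_i^\top$ and $K_{11.2}=K_{11}-K_{12}K_{22}^{-1}K_{21}$.

In smooth models the chi-square approximation to these statistics has error of order
$n^{-1}$. For $\Lambda$ a constant factor removes this term (Lawley, 1956; Bickel and Ghosh,
1990). Vargas, Ferrari and Lemonte (2013) found the term for $S$ by the shrinkage argument of
Ghosh and Mukerjee (1991), and removed it by the polynomial correction of Cordeiro and
Ferrari (1991). The corrections for symmetric regression are due to Ferrari and Uribe-Opazo
(2001) and Medeiros and Ferrari (2017). For power exponential errors,
$\rho(e)\propto|e|^{b}$, they are available only when $b>3/2$, and their coefficients
diverge as $b$ decreases to $3/2$.

First-order theory survives below this threshold (Daniels, 1961; Koenker and Bassett, 1982),
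but less is known about its error. Burnashev (1996) expanded the law of the sample median,
and Korolev and Bening (2008) studied loss of power in the Laplace location model.
De Angelis, Hall and Young (1993) gave Edgeworth approximations for the $L_1$ regression
estimator with a smooth random design. For fixed designs, Portnoy (2012) obtained a normal
approximation to regression quantiles with error $n^{-1/2}$ up to logarithms, under a
Cram\'er-type condition on the design. Franguridi, Gafarov and W\"uthrich (2021) derived
second-order bias formulas. Horowitz (1998) obtained refinements by replacing the objective
function with a smoothed one. These works do not give the leading error of $S$ or $\Lambda$.

We find that error, and the error of $W$, when $f$ is log-concave and $\psi$ has jumps
($\nu=0$) or singularities of exponent $\nu\in(0,1/2)$. The statistics are not smoothed,
and lattice designs such as analysis of variance layouts are allowed. The error has order
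$n^{-1/2-\nu}$ and depends on $f$ only through $\nu$ and one positive constant. As a
consequence, the three tests can be ranked once and for all. When $\nu=0$ the gradient test
is the most accurate at every level, for every error law, design and hypothesis covered by
our conditions. When $\nu>0$ the same is true for critical values between $q$ and $2q+4$.

Section~\ref{main} states the expansion, the ranking and the corrections.
Section~\ref{location} treats the Laplace location model, where we go one order further.
Section~\ref{scale} allows an unknown scale in two families, and Section~\ref{discussion}
discusses the scope of the results. Two appendices contain the longer proofs.

\section{The main result}\label{main}

Write $\langle t\rangle=\sgn(t)|t|^\nu$. We assume the following.
\begin{itemize}
\item[(A)] The function $\rho$ is absolutely continuous on bounded intervals, with
derivative
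\[
\psi(e)=\psi_0(e)+\sum_{j=1}^m\Delta_j\langle e-c_j\rangle,\qquad e\in\mathbb R .
\]
Here $0\le\nu<1/2$, $m\ge1$, the $c_j$ are distinct, $\Delta_j>0$, and $\psi_0$ is
nondecreasing and Lipschitz.
\item[(B)] The dimensions $p$ and $q$ are fixed, the design has full rank, and its
leverages are at most $C_0/n$.
\end{itemize}
Two conventions are needed when $\nu=0$. If the maximiser of $L$ is not unique,
$\widehat\theta$ is the centroid of the set of maximisers. Also, $U(\widetilde\theta)$ is a
supergradient of $L$ whose second block is zero. Then $U_1(\widetilde\theta)$ is the
gradient of the profile log-likelihood at $\theta_{10}$, which exists almost surely.

Put $\alpha=1+2\nu$ and
\[
\gamma=\frac{C_\nu}{\mathcal I^{1+\alpha/2}}\sum_{j=1}^m\Delta_j^2f(c_j),\qquad
C_\nu=\frac12\int_{-\infty}^{\infty}\bigl(\langle t+1\rangle-\langle t\rangle\bigr)^2\dd t ,
\]
so that $C_\nu=2$ when $\nu=0$. Let $\mu_i$ be the leverage of observation $i$ in the null
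model, with $\mu_i=0$ if $q=p$, and let $\lambda_i+\mu_i$ be its leverage in the full model.
Let $\omega_1$ be the first coordinate of a uniform point on the unit sphere of
$\mathbb R^q$. Put $Y_i=(\lambda_ix)^{1/2}\omega_1$, and let $\zeta_i$ be normal with mean
zero and variance $\mu_i$, independent of $\omega_1$. Define
\begin{align*}
M&=\gamma\,E|\omega_1|^\alpha\sum_i\lambda_i^{1+\alpha/2},\\
N(x)&=\frac{2\gamma}{(\alpha+1)(\alpha+2)}\sum_i
E\bigl(|Y_i+\zeta_i|^{\alpha+2}-|Y_i|^{\alpha+2}-|\zeta_i|^{\alpha+2}\bigr).
\end{align*}
Both are $O(n^{-\alpha/2})$. Since $\sum\lambda_i=q$, Jensen's inequality shows that $M$ has
exactly this order. The function $N$ is the contribution of the nuisance coefficients and
is zero when $q=p$. Let $G_q$ and $g_q$ be the $\chi^2_q$ distribution function and density.

\begin{theorem}\label{thm1}
Assume {\rm(A)} and {\rm(B)}. There is $c>0$ such that, under $\mathcal H_0$ and for
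$Q=S,\Lambda,W$,
\begin{equation}\label{expansion}
\Pr(Q\le x)=G_q(x)-g_q(x)B_Q(x)+O(n^{-\alpha/2-c}),
\end{equation}
uniformly over designs and over $x$ in compact subsets of $(0,\infty)$, where
\begin{align*}
B_S(x)&=\nu Mx^{\alpha/2}\Bigl(1-\frac{x}{q+\alpha}\Bigr)+xN'(x),\\
B_\Lambda(x)&=\frac{2M}{\alpha+2}\,x^{\alpha/2}+N(x),\\
B_W(x)&=\frac{2M}{q+\alpha}\,x^{1+\alpha/2}+2xN'(x).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix 1.
\end{proof}

The test that rejects when $Q>x$ thus has size distortion, actual minus nominal, equal to
$g_q(x)B_Q(x)$ to leading order.

\begin{corollary}\label{rank}
Assume {\rm(A)} and {\rm(B)}, and fix $x>0$. There is $c_x>0$, not depending on the design,
with the following properties.
\begin{itemize}
\item[\rm(i)] Each of $B_\Lambda(x)$, $B_W(x)$ and $B_\Lambda(x)-B_S(x)$ is at least
$c_xn^{-\alpha/2}$.
\item[\rm(ii)] If $\nu=0$, or if $q\le x\le2q+4$, then
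\[
|B_S(x)|\le\min\{B_\Lambda(x),B_W(x)\}-c_xn^{-\alpha/2}.
\]
\item[\rm(iii)] If $\nu=0$ and $q=p$, then $B_S$ is identically zero.
\end{itemize}
\end{corollary}
\begin{proof}
We have $xN'(x)=\sum E\{Y_iD_i(Y_i)\}$, where $D_i$ is the odd function with
$D_i'(y)=\gamma(E|y+\zeta_i|^\alpha-|y|^\alpha)\ge0$. For $y,t>0$,
\[
(y+t)^{\alpha-1}+\sgn(y-t)|y-t|^{\alpha-1}\le2y^{\alpha-1},
\]
by concavity if $t\le y$ and by subadditivity if $t>y$. Hence $D_i$ is concave on
$[0,\infty)$, and $D_i(y)/y$ is nonnegative and nonincreasing there. So $N$ is
nondecreasing and concave with $N(0)=0$, which gives $0\le xN'(x)\le N(x)$.

It remains to compare the terms in $M$. Part (i) follows from $\nu<1/2<2/(\alpha+2)$. For
(ii), put $t=x/(q+\alpha)$. We need $\nu|1-t|<\min\{2/(\alpha+2),2t\}$, which is clear if
$\nu=0$. Otherwise $1/3<t\le3/(1+\nu)$. The right side then exceeds $1/2$, and the left side
is at most $\max\{1/3,\nu(2-\nu)/(1+\nu)\}<1/2$. Part (iii) is immediate.
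\end{proof}

The interval $[q,2q+4]$ contains the 10\% and 5\% points of $\chi^2_q$. The functions $B_Q$
involve no unknown parameter, so they can be used directly to correct the tests.

\begin{corollary}\label{correct}
Assume {\rm(A)}, {\rm(B)} and $\mathcal H_0$.
\begin{itemize}
\item[\rm(i)] For $Q=S,\Lambda,W$ and $x>0$, both $\Pr\{Q-B_Q(Q)\le x\}$ and
$\Pr\{Q\le x+B_Q(x)\}$ equal $G_q(x)+o(n^{-\alpha/2})$.
\item[\rm(ii)] There are no constants $b_n$ such that
$\Pr(\Lambda/b_n\le x)=G_q(x)+o(n^{-\alpha/2})$ at two distinct points $x>0$.
\end{itemize}
\end{corollary}
\begin{proof}
The second assertion in (i) follows from \eqref{expansion} by Taylor expansion. For each
$\delta>0$, Lemma~\ref{basic} in Appendix 1 gives $Q\le n^\delta$ outside an event of
probability $O(n^{-1})$. Off that event, the two events in (i) can differ only if
$Q=x+B_Q(x)+O(n^{-\alpha})$. By \eqref{expansion}, this has probability $o(n^{-\alpha/2})$.

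In (ii) we would have $b_n\to1$, and then $b_n-1=B_\Lambda(x)/x+o(n^{-\alpha/2})$ at both
points. This is impossible, because $N(x)/x$ is nonincreasing, $x^{\alpha/2-1}$ is strictly
decreasing, and $M$ has exact order $n^{-\alpha/2}$.
\end{proof}

When $q=p$, the correction of $\Lambda$ amounts to subtracting the constant
$M(2-\alpha)/(2+\alpha)$ from $\Lambda^{1/2-\nu}$. This shift of a fractional power takes
the place of the Bartlett factor.

The formulas can be checked against the smooth theory. If we formally set $\alpha=2$ and
$\gamma=E\rho^{(4)}(e_1)/(2\mathcal I^2)$, then $B_\Lambda$ and $B_S$ become the known-scale
corrections for symmetric errors in Medeiros and Ferrari (2017, Section 3).

\section{The Laplace location model}\label{location}

Let $y_i=\theta+e_i$ and $f(e)=\exp(-|e|)/2$. Then $\nu=0$, $\gamma=1$, $M=n^{-1/2}$, and
\[
S=(\widehat\theta-\theta_0)\sum_i\sgn(y_i-\theta_0),
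\]
where $\widehat\theta$ is the sample median. Theorem~\ref{thm1} gives
\[
B_S(x)=0,\qquad B_\Lambda(x)=\frac{2x^{1/2}}{3n^{1/2}},\qquad
B_W(x)=\frac{x^{3/2}}{n^{1/2}}.
\]
At the 5\% level the leading distortions are $0$, $0.039n^{-1/2}$ and $0.225n^{-1/2}$. For
the gradient statistic we can also find the next term.

\begin{theorem}\label{thm2}
In the Laplace location model with known scale, under $\mathcal H_0$ and for odd $n$,
\[
\Pr(S\le x)=G_1(x)+\frac{(x-1)g_1(x)}{16n}+o(n^{-1}),
\]
uniformly on compact subsets of $(0,\infty)$.
\end{theorem}
\begin{proof}
See Appendix 2.
\end{proof}

The proof does not use Theorem~\ref{thm1}, so it confirms the cancellation in
Corollary~\ref{rank}(iii) independently. At the 5\% level the distortion is about
$-0.005/n$. The score statistic here is the squared sign statistic, whose distribution
function has jumps of order $n^{-1/2}$. Of the four classical statistics, only the gradient
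statistic therefore keeps the accuracy $O(n^{-1})$ of smooth models.

\section{Models with an unknown scale}\label{scale}

Now let $y_i=X_i^\top\theta+\sigma e_i$ with $\sigma>0$ unknown, and compute the three
statistics from the likelihood for $(\theta,\sigma)$.

\begin{corollary}\label{unknown}
Assume {\rm(B)}. For the error laws of Examples \ref{ald} and \ref{pe},
expansion \eqref{expansion} holds with the same $B_Q$ when $\sigma$ is unknown. So do
Corollaries \ref{rank} and \ref{correct}.
\end{corollary}
\begin{proof}
See Appendix 2.
\end{proof}

\begin{ex}\label{ald}(Asymmetric Laplace errors)\end{ex}
Let $f(e)=\tau(1-\tau)\exp\{-e(\tau-1_{e<0})\}$, with $\tau\in(0,1)$ known. Then
$\widehat\theta$ is the $\tau$th regression quantile, $\nu=0$ and
$\gamma=\{4\tau(1-\tau)\}^{-1/2}$. The corrected gradient statistic is
$S\{1-N'(S)\}$.

For the comparison of two Laplace samples of size $n/2$, we have $q=1$, $\gamma=1$ and
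$\lambda_i=\mu_i=1/n$. At the 5\% level the leading distortions of $S$, $\Lambda$ and $W$
are $0.029n^{-1/2}$, $0.082n^{-1/2}$ and $0.282n^{-1/2}$.

\begin{ex}\label{pe}(Power exponential errors)\end{ex}
Let $f(e)\propto\exp(-|e|^b/b)$, with $1\le b<3/2$ known. Then $\nu=b-1$, and
\[
f(0)=\frac{b^{1-1/b}}{2\Gamma(1/b)},\qquad
\mathcal I=\frac{b^{2-2/b}\,\Gamma(2-1/b)}{\Gamma(1/b)},\qquad
\gamma=\frac{C_\nu f(0)}{\mathcal I^{\,b+1/2}}.
\]
The likelihood ratio and Wald tests have size distortion of exact order $n^{1/2-b}$. This
rate runs from $n^{-1/2}$ at the Laplace law towards $n^{-1}$ at the point where the
classical corrections begin to exist.

\section{Discussion}\label{discussion}

In smooth models the leading size error combines several cumulants of varying sign. Under
(A) the singularities of the score dominate all of them and enter through the single
positive number $\gamma$. This is why Corollary~\ref{rank} holds across error laws and
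designs. It gives a reason, beyond ease of computation, to prefer the gradient test to the
likelihood ratio and Wald tests in these models.

The results concern size under a correctly specified likelihood. They do not cover quantile
regression with an unspecified error density, nonlinear predictors, or the boundary case
$\nu=1/2$, and they say nothing about power. The score statistic is absent from
Theorem~\ref{thm1} because its law may be discrete, with jumps as large as the term being
computed. We compare it with $S$ only in Section~\ref{location}. The constant $c$ that our
proof gives in \eqref{expansion} is small, and we have not tried to optimise it.

{\small
\appendix
\section*{Appendix 1}
\subsection*{Proof of Theorem \ref{thm1}}

We smooth $\rho$ on a scale slightly larger than the spacing of the observations, prove the
theorem for the smoothed statistics, and then remove the smoothing.

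The statistics are invariant under rescaling of the response and under affine
reparametrisations that preserve $\mathcal H_0$. We may therefore take $\theta=0$,
$\theta_{10}=0$, $\mathcal I=1$ and $\sum X_iX_i^\top=I$. Then $X_i=(X_{i1},X_{i2})$, with
$|X_{i1}|^2=\lambda_i$, $|X_{i2}|^2=\mu_i$ and $|X_i|\le Cn^{-1/2}$. Write
$T=\widehat\theta$ and $\widetilde T=\widetilde\theta$. Throughout, $x$ stays in a compact
subset of $(0,\infty)$.

Let $a=1/50$ if $\nu=0$, and $a=\min(\nu,1/2-\nu)/4$ otherwise. Put
\[
w=n^{a-1},\qquad\epsilon=n^{-\alpha/4},\qquad\kappa=n^a\epsilon^2,\qquad
\iota=n^{-1/2}w^{\nu-1/2}.
\]
Let $k$ be a smooth even density supported in $[-1,1]$, let $k_w=w^{-1}k(\cdot/w)$, and put
\[
\rho_w(e)=(\rho*k_w)(e)+n^{-3}e^2/2,\qquad\psi_w=\rho_w'.
\]
A subscript $w$ marks objects computed from $\rho_w$; the errors always have density $f$.
The matrix $J=-\nabla U_w$ satisfies $n^{-3}I\le J\le CnI$ everywhere. Hence the smoothed
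estimators are smooth functions of the errors. They and their first derivatives are bounded
by polynomials in $n$ and the errors.

Following Erd\H os, Knowles and Yau (2013), we write $A\prec B$, or $A=O_\prec(B)$, if for
all $\delta,D>0$ we have $|A|\le n^\delta B$ outside an event of probability $O(n^{-D})$.
The bound is to hold simultaneously for all values of the free arguments. Such bounds pass
to expectations for variables with polynomially bounded second moments, the only kind that
we integrate. We call $A$ \emph{negligible} if $A\prec n^{-c}\epsilon^2$ for some $c>0$, and
write $A\approx A'$ if $A-A'$ is negligible. Note that $\epsilon\le\iota$, and that
$\epsilon^2\iota$, $n^{-1/2}\iota$, $\kappa\epsilon$, $w$ and $nw^2$ are negligible.

Let $V(s)=\gamma|s|^\alpha$, $V_1(s)=\int_0^sV$, $V_2(s)=\int_0^sV_1$ and
$V_w=V*k_w*k_w$. Then $V_w'(0)=0$ and, for $|s|\le1$,
\begin{equation}\label{Vw}
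V_w(s)=V(s)+O(w),\qquad sV_w'(s)=\alpha V(s)+O(w).
\end{equation}
Finally, put
\[
\xi(u)=U(u)-U(0)+u,\qquad\beta=\tfrac12E\psi(e_1)^3,\qquad
H=\sum_iX_iX_i^\top\{\psi(e_i)^2-1\}.
\]
We have $EH=0$ and $H\prec n^{-1/2}$.

\medskip\noindent\textbf{Step 1. Uniform estimates.}
Let $g(e)=1+(w+\min_j|e-c_j|)^{\nu-1}$. For $|e|\le n^{1/2}$, condition (A) gives
\begin{equation}\label{envelope}
\psi_w'\le Cg,\qquad|\psi-\psi_w|\le Cwg,\qquad|\rho-\rho_w|\le Cw^2g.
\end{equation}

\begin{lemma}\label{basic}
Let $|u|,|v|\le\log^2n$, $s_i=X_i\cdot u$ and $t_i=X_i\cdot v$. The following hold for any
choice of supergradients.
\begin{itemize}
\item[\rm(a)] $\sum g(e_i-s_i)\prec n$ and $\sum g(e_i-s_i)^2\prec nw^{2\nu-1}$.
\item[\rm(b)] With $d=|u-v|+n^{-1}$, we have
$\xi(u)-\xi(v)\prec\epsilon d^{\alpha/2}+\epsilon^2(n^{1/2}d)^\nu
\prec\epsilon d^{1/2}+\epsilon^2$. The same holds for $\xi_w$.
\item[\rm(c)] $U(u)-U_w(u)\prec\kappa$, $\;L(u)-L_w(u)\prec nw^2$ and $J(u)-I\prec\iota$.
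\item[\rm(d)] $\sum X_i^{\otimes3}\psi_w(e_i-s_i)\psi_w'(e_i-t_i)\approx
\sum X_i^{\otimes3}\{\beta+V_w'(t_i-s_i)\}$.
\item[\rm(e)] $\sum X_i\psi(e_i)\{\rho_w(e_i-s_i)-\rho_w(e_i)\}\approx
-u-Hu+\sum X_i\{\beta s_i^2/2+V_1(s_i)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The density $f$ is bounded and Lipschitz, and has exponential tails. We first show that, for
small $R=2(|s|+|t|+w)$,
\begin{equation}\label{moment}
E\psi_w(e_1-s)\psi_w'(e_1-t)=\beta+V_w'(t-s)+O(R).
\end{equation}
Integration by parts gives
$E(\psi_w\psi_w')(e_1-t)=\frac12E\psi_w(e_1-t)^2\psi(e_1)=\beta+O(R)$. With $d=t-s$, the
rest of the left side of \eqref{moment} is
\[
\int\{\psi_w(e+d)-\psi_w(e)\}\psi_w'(e)f(e+t)\,\dd e .
\]
Expand both factors according to (A). A product involving $\psi_0$, the term $n^{-3}e$, or
two different singularities is $O(|d|)$, since near each point one of its two functions is
Lipschitz.

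In the $j$th diagonal product, move the origin to $c_j$ and replace the density by
$f(c_j)$. This costs $O(R)$ on $|e|\le R$. On $|e|>R$ it costs nothing if $\nu=0$, and at
most $CR\int|e|^{2\nu-2}\min(1,|e|)\dd e=O(R)$ if $\nu>0$. Writing
$\langle\cdot\rangle_w=\langle\cdot\rangle*k_w$, we are left with $\Delta_j^2f(c_j)$ times
the derivative in $d$ of
\[
\frac12\int\{\langle e+d\rangle_w-\langle e\rangle_w\}^2\dd e
=C_\nu(|\cdot|^\alpha*k_w*k_w)(d)+\text{constant}.
\]
The last identity follows by scaling and polarisation. This proves \eqref{moment}.

Let $m_w(s)=E\psi_w(e_1-s)$. Then $m_w'(0)=-E\psi\psi_w=-1+O(w)$. The calculation above,
with one factor unsmoothed, gives
$m_w''(s)=E\psi(e_1)\psi_w'(e_1-s)=\beta+(V*k_w)'(s)+O(|s|+w)$. Therefore
\begin{equation}\label{mean}
m_w(s)-m_w(0)=-s+\beta s^2/2+V_1(s)+O(|s|^3+|s|w).
\end{equation}
Letting the smoothing vanish shows that $E\psi(e_1-s)$ has a Lipschitz derivative near zero,
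equal to $-1$ at zero. It thus differs from $m_w(s)$ by $O(w^2)$. These formulas give the
means of the sums in (b)--(e).

We now apply Bernstein's inequality on a grid of polynomially small mesh, after discarding
the event $\max|e_i|>\log^2n$. It gives
\begin{equation}\label{count}
\#\{i:|e_i-s_i-c_j|\le d\}\prec nd+1 .
\end{equation}
Summing over dyadic $d$ proves (a), and \eqref{envelope} then bounds $L-L_w$.

For the other sums use \eqref{envelope} and
$E\{\psi(e_1-s)-\psi(e_1-t)\}^2\le C|s-t|^\alpha$. Up to logarithms, the standard deviations
and the largest summands are bounded as follows:
\[
\begin{array}{l|ccccc}
&\text{(b)}&U-U_w&J&\text{(d)}&\text{(e)}\\\hline
\text{standard deviation}&\epsilon d^{\alpha/2}&w^{\alpha/2}&\iota&n^{-1/2}\iota&
n^{-1/2}\epsilon\\
\text{largest summand}&\epsilon^2(n^{1/2}d)^\nu&n^{-1/2}w^\nu&\iota&n^{-1/2}\iota&n^{-1}
\end{array}
\]
In (e) we have first added $\sum X_is_i\psi(e_i)^2=u+Hu$ to the sum. Between grid points all
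summands are H\"older continuous with polynomial constants, except at the jumps when
$\nu=0$. By \eqref{count}, those contribute $O_\prec(n^{-1/2})=O_\prec(\epsilon^2)$.
\end{proof}

Bernstein's inequality also gives $|U(0)|\le\log n$ outside an event of probability
$O(n^{-D})$ for every $D$. Lemma~\ref{basic} and concavity then give
$T-U(0)\prec\epsilon$, $\widetilde T_2-U_2(0)\prec\epsilon$ and $T-T_w\prec\kappa$.

\medskip\noindent\textbf{Step 2. The Bayesian representation.}
Let $\mathcal A$ be the $\sigma$-field of the least squares residuals. Since $T$ is
regression equivariant, the function $v\mapsto L(T-v)$ is $\mathcal A$-measurable. Decompose
the error vector along the column space of the design and its orthogonal complement. This
shows that, given $\mathcal A$, the density of $T$ is
\[
\pi(v)\propto\exp L(T-v),
\]
as in Fisher (1934) and Pitman (1939). It is also the posterior density of $T-\theta$ under a
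flat prior. The shrinkage argument thus reduces to averaging a posterior probability.

Let $\pi_1$ be the marginal density of the first block, and $\phi_q$ the standard normal
density on $\mathbb R^q$. We have $U(T-v)=v+O_\prec(\epsilon)$ for $|v|\le\log n$, and
concavity controls $\pi$ outside this ball. Hence, on bounded sets,
\begin{equation}\label{post}
\pi-\phi_p\prec\epsilon,\qquad\pi_1-\phi_q\prec\epsilon,\qquad
\nabla(\pi_1-\phi_q)\prec\epsilon .
\end{equation}

Put $\mathcal P(v_1)=\max_{v_2}L(T-v)-L(T)$. This function is concave, and so differentiable
almost everywhere. Given $\mathcal A$ and $T_1=r\omega$, with $|\omega|=1$,
\[
W=r^2,\qquad\Lambda=-2\mathcal P(r\omega),\qquad S=-r\,\partial_r\mathcal P(r\omega).
\]
Each is nondecreasing in $r$. If $r(\omega,x)$ is the radius at which $Q$ crosses $x$, then
\begin{equation}\label{polar}
\Pr(Q\le x)=E\int\!\!\int_0^{r(\omega,x)}\pi_1(r\omega)r^{q-1}\,\dd r\,\dd\omega,
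\end{equation}
where $\dd\omega$ is surface measure, or counting measure if $q=1$.

For $Q=S$, the radius is found by maximising $L(T-v)+x\log r$ over $v=(r\omega,v_2)$, $r>0$.
A maximiser $v(\omega,x)$ satisfies
\begin{equation}\label{station}
r\,\omega\cdot U_1(T-v)=x,\qquad U_2(T-v)=0,\qquad
v=(x^{1/2}\omega,0)+O_\prec(\epsilon).
\end{equation}
All of this also holds for the smoothed statistics, with $\pi$ replaced by the conditional
density $\pi_w(v)=\pi(v+T-T_w)$ of $T_w$. By Lemma~\ref{basic}(c), $v(\omega,x)$ solves the
smoothed equations up to $O_\prec(\kappa)$. Strong concavity then gives
$v(\omega,x)-v_w(\omega,x)\prec\kappa$.

\medskip
\emph{In Steps 3--5 all estimators and statistics are the smoothed ones. We drop the
subscript $w$, except on $\rho_w$, $\psi_w$ and $V_w$.} Put $Z=U(0)$,
$\Pi=\diag(0,I_{p-q})$ and $\partial_i=\partial/\partial e_i$.

\medskip\noindent\textbf{Step 3. The score at a random point.}
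The next lemma rests on integration by parts in the manner of Stein (1981).

\begin{lemma}\label{parts}
Let the vector $u$ and the scalar $\Phi$ be smooth functions of the errors with
\[
\partial_iu=\sum_jA_jX_i\,\psi_w'(e_i-t_{ij}),\qquad
\partial_i\Phi=\sum_j(b_j\cdot X_i)\,\psi_w'(e_i-t_{ij}),\qquad t_{ij}=X_i\cdot v_j .
\]
Suppose that the number of terms is bounded, that the random $A_j,b_j,v_j$ do not depend on
$i$, and that all these variables are polynomially bounded. Suppose also that
$\Phi,A_j,b_j\prec1$, and that $|u|,|v_j|\le\log^2n$ outside an event of probability
$O(n^{-D})$ for every $D$. Then, with $s_i=X_i\cdot u$,
\begin{align*}
E\{\Phi\,\xi(u)\}\approx{}&-E(\Phi Hu)
+E\sum_iX_i\Phi\{\beta s_i^2/2+V_1(s_i)\}\\
&+E\sum_{i,j}X_i\Phi\,(X_i^\top A_jX_i)\{\beta+V_w'(t_{ij}-s_i)\}\\
&+E\sum_{i,j}X_i(b_j\cdot X_i)\{\beta s_i+V(t_{ij})-V(t_{ij}-s_i)\}.
\end{align*}
\end{lemma}
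\begin{proof}
Let $\chi_i=\rho_w(e_i-s_i)-\rho_w(e_i)$. Multiply the identity
$E\partial_i(\Phi\chi_i)=E\psi(e_i)\Phi\chi_i$ by $X_i$ and sum. This gives
\[
E\Phi\{\xi(u)-u\}=E\Phi\sum X_i\psi(e_i)\chi_i
+E\Phi\sum X_i\psi_w(e_i-s_i)X_i\cdot\partial_iu-E\sum X_i\chi_i\partial_i\Phi .
\]
Apply Lemma~\ref{basic}(e) to the first sum and Lemma~\ref{basic}(d) to the second. In the
third, write $\chi_i=-s_i\int_0^1\psi_w(e_i-\tau s_i)\dd\tau$, apply (d), integrate in
$\tau$, and use \eqref{Vw}.
\end{proof}

The lemma applies to $Z$, $T$ and $\widetilde T$, because
\begin{gather*}
\partial_iZ=X_i\psi_w'(e_i),\qquad\partial_iT=J(T)^{-1}X_i\psi_w'(e_i-X_i\cdot T),\\
\partial_i\widetilde T=\diag\{0,J_{22}(\widetilde T)^{-1}\}X_i
\psi_w'(e_i-X_i\cdot\widetilde T).
\end{gather*}

\medskip\noindent\textbf{Step 4. Smooth functions of the statistics.}
Let $h$ be smooth, with $h'$ supported in a fixed compact subset of $(0,\infty)$. We prove
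\begin{equation}\label{smooth}
Eh(Q)-Eh(\chi_q^2)\approx E\{h'(\chi_q^2)B_Q(\chi_q^2)\}.
\end{equation}
In this step the errors implied by $\approx$ carry a factor $\|h\|_{C^6}$.

The pair $(Z,n^{1/2}H)$ is a sum of independent vectors. Its mean is $O(n^{1/2}w^2)$, and
$Z$ has covariance $I+O(w)$. Lindeberg's replacement method allows us to treat it as centred
Gaussian. The cost is $O(n^{-1/2})$ for functions with three derivatives of polynomial
growth and, after mollification, $O(n^{-1/6})$ for functions with one. Carrying the
replacement one term further gives $Eh(|Z_1|^2)\approx Eh(\chi^2_q)$, since the third
derivatives of an even function are odd.

Let $F$ be a smooth odd vector function, and let $(u,P)$ be $(T,I)$ or $(\widetilde T,\Pi)$.
Apply Lemma~\ref{parts} to the coordinates of $F(Z)$. On the right, replacing $u$ by $PZ$
and $A_j$ by $P$ costs $O_\prec(n^{-1/2}\iota)$. The terms containing $H$ or $\beta$ are
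then $n^{-1/2}$ times smooth odd functions of $(Z,n^{1/2}H)$, so their means are negligible.
The other terms have size $\epsilon^2$. We obtain
\begin{equation}\label{first}
E\{F(Z)\cdot\xi(u)\}\approx\sum_iE\bigl\{(X_i\cdot F)V_1(t)
-V(t)\,X_i\cdot\nabla(X_i\cdot F)\bigr\},\qquad t=X_i\cdot PZ .
\end{equation}
Here and below, $Z$ is standard normal on the right. For $u=PZ$ with $P$ a fixed matrix, the
same formula holds with the extra summand $-(X_i\cdot F)(X_i^\top PX_i)V_w'(t)$. We use it
only when $F$ is proportional to $PZ$, so that \eqref{Vw} makes this summand locally
Lipschitz up to a negligible error.

Next let $F$ be scalar, and let $\Phi$ be a coordinate of $F(Z)\xi(P'Z)$. We have
$\Phi\prec\epsilon$ and
\[
\partial_i\{\xi(P'Z)\}=X_i\{\psi_w'(e_i-t')-\psi_w'(e_i)\}+\{I-J(P'Z)\}P'\partial_iZ,
\qquad t'=X_i\cdot P'Z .
\]
Only the first term on the right makes a non-negligible contribution in Lemma~\ref{parts},
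and its two $\beta$ terms cancel. Thus
\begin{equation}\label{second}
E\{F(Z)\xi(PZ)\xi(P'Z)^\top\}\approx
\sum_iX_iX_i^\top E\bigl[F(Z)\{V(t)+V(t')-V(t-t')\}\bigr].
\end{equation}
In such products $T$ and $\widetilde T$ may be replaced by $Z$ and $\Pi Z$, at cost
$O_\prec(\epsilon^2\iota)$.

Let $Y(u)=\int_0^1u\cdot\xi(\tau u)\dd\tau$, so that $L(u)-L(0)=Z\cdot u-|u|^2/2+Y(u)$. Then
\begin{gather*}
S=\{Z_1+\xi_1(\widetilde T)\}\cdot\{Z_1+\xi_1(T)\},\qquad W=|Z_1+\xi_1(T)|^2,\\
\Lambda=|Z_1|^2+2\{Y(Z)-Y(\Pi Z)\}+|\xi(Z)|^2-|\xi_2(\Pi Z)|^2+O_\prec(\epsilon^2\iota).
\end{gather*}
Expand $h(Q)$ to second order about $|Z_1|^2$, where $h'$ and $h''$ will be evaluated. For a
given $i$ write $y=X_{i1}\cdot Z_1$, $\zeta=X_{i2}\cdot Z_2$ and $s=y+\zeta$.

For $S$, by \eqref{first} and \eqref{second}, observation $i$ contributes the mean of
\begin{multline*}
yh'\{V_1(s)+V_1(\zeta)\}-(\lambda_ih'+2y^2h'')\{V(s)+V(\zeta)\}\\
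+\lambda_ih'\{V(s)+V(\zeta)-V(y)\}+y^2h''\{2V(s)+2V(\zeta)-V(y)\}.
\end{multline*}
Since $EV_1(\zeta)=0$, this is the mean of
\begin{equation}\label{cS}
yh'V_1(s)-(\lambda_ih'+y^2h'')V(y).
\end{equation}
For $W$ the same calculation leaves only $2yh'V_1(s)$.

For $\Lambda$, take $P=I$ or $\Pi$. Apply the second form of \eqref{first} at $u=\tau PZ$
with $F=h'PZ$, and integrate in $\tau$. The result is
\[
E\{h'Y(PZ)\}\approx\sum_iE\{h'V_2(t)-|PX_i|^2h'V(t)-2yh''V_1(t)\},\qquad t=X_i\cdot PZ .
\]
By \eqref{second}, the middle terms cancel the contribution of
$|\xi(Z)|^2-|\xi_2(\Pi Z)|^2$. Also
$Y(Z)-Y(\Pi Z)=\int_0^1Z_1\cdot\xi_1(\tau Z_1,Z_2)\dd\tau$. So the second-order Taylor term
contributes $4h''[y\{V_1(s)-V_1(\zeta)\}-V_2(y)]$. The total for $\Lambda$ is
\begin{equation}\label{cL}
2h'\{V_2(s)-V_2(\zeta)\}-4h''V_2(y).
\end{equation}

Gaussian integration by parts gives
$E\{2yh''F(y)\}=E[h'\{yF(y)-\lambda_iF'(y)\}]$. Use it with $F=yV(y)/2$ in \eqref{cS} and
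with $F=2V_2(y)/y$ in \eqref{cL}. The coefficients of $h'$ become
\begin{align*}
S:&\quad yV_1(s)-y^2V(y)/2+\nu\lambda_iV(y),\\
\Lambda:&\quad2\{V_2(s)-V_2(y)-V_2(\zeta)\}+2\lambda_iV(y)/(\alpha+2),\\
W:&\quad2yV_1(s).
\end{align*}
Given $|Z_1|^2=x$, the pair $(y,\zeta)$ has the law of $(Y_i,\zeta_i)$. Moreover,
\[
xN'(x)=\sum_iE[Y_i\{V_1(Y_i+\zeta_i)-V_1(Y_i)\}],\qquad
E|\omega_1|^{\alpha+2}=\frac{\alpha+1}{q+\alpha}E|\omega_1|^\alpha .
\]
Summing over $i$ proves \eqref{smooth}.

\medskip\noindent\textbf{Step 5. The distribution functions.}
Put $z=x^{1/2}$. Call a function \emph{regular} if its increment between $z$ and $z'$ is
$O_\prec\{\epsilon^2(|z-z'|^{1/2}+n^{-c})\}$ for some $c>0$. We show that
$\Pr(Q\le z^2)-G_q(z^2)$ is regular.

Let $\Xi(v)=\xi(T-v)-\xi(T)$ and $R(v)=-\int_0^1v\cdot\Xi(\tau v)\dd\tau$. Then
$U(T-v)=v+\Xi(v)$ and $L(T-v)-L(T)=-|v|^2/2+R(v)$. Put
\[
\delta=r(\omega,z^2)-z,\qquad p_0(r)=r^{q-1}\phi_q(r\omega),\qquad
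p_1(r)=r^{q-1}(\pi_1-\phi_q)(r\omega).
\]
By \eqref{post} and \eqref{polar},
\begin{equation}\label{taylor}
\Pr(Q\le z^2)-G_q(z^2)\approx\int E\Bigl\{\int_0^zp_1(r)\dd r+p_0(z)\delta
+p_1(z)\delta+\tfrac12p_0'(z)\delta^2\Bigr\}\dd\omega .
\end{equation}
For $W$, $\delta=0$. For $\Lambda$, we have
$\mathcal P(v_1)\approx-|v_1|^2/2+R(v_1,0)+|\Xi_2(v_1,0)|^2/2$. For $S$, equation
\eqref{station} reads $r\{r+\omega\cdot\Xi_1(v)\}=z^2$. Solving for the radius gives
\begin{equation}\label{delta}
\delta_\Lambda\approx R(z\omega,0)/z+\mathcal Q,\qquad
\delta_S\approx-\tfrac12\,\omega\cdot\Xi_1\{v(\omega,x)\}+\mathcal Q .
\end{equation}
Each $\mathcal Q$ is a quadratic form in $R(z\omega,0)$ and $\Xi(z\omega,0)$, with
coefficients smooth in $z$.

We have $\Xi\{v(\omega,x)\}=\Xi(z\omega,0)+O_\prec(\epsilon\iota)$. So, up to negligible
terms, $\mathcal Q$, $p_1\delta$ and $\delta^2$ are sums of products of two factors. Each
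factor has size $O_\prec(\epsilon)$ and increments
$O_\prec(\epsilon|z-z'|^{1/2}+\epsilon^2)$. These products are regular, and only the linear
terms remain.

For fixed $|v|\le\log n$, apply Lemma~\ref{parts} with $\Phi=1$ at $T-v$ and at $T$. Since
$EH=0$ and $ET\prec\epsilon$,
\[
E\,\Xi(v)=\tfrac12\beta\sum X_i(X_i\cdot v)^2+O_\prec(\epsilon^2).
\]
Thus $E\{R(v)+R(-v)\}$ and its gradient are $O_\prec(\epsilon^2)$. This settles the linear
term of $\delta_\Lambda$ after integration in $\omega$. By Lemma~\ref{basic}(c), the
conditional density of $T$ is $\phi_p(v)\{1+R(v)-\int R\phi_p+O_\prec(\epsilon^2)\}$, where
the integral is over the same ball. Hence $\int Ep_1(r)\dd\omega\prec\epsilon^2$, and the
first term of \eqref{taylor} is regular.

For $\delta_S$, let $v=v(\omega,x)$ and $u=T-v$. Let $\Omega$ be the $p\times(p-q+1)$ matrix
$\diag(\omega,I_{p-q})$. Differentiating \eqref{station} gives
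\begin{gather*}
\partial_iu=AX_i\psi_w'(e_i-X_i\cdot u)+\{I-AJ(u)\}\partial_iT,\\
A=\Omega\{\Omega^\top J(u)\Omega+xr^{-2}\diag(1,0)\}^{-1}\Omega^\top
=A_\omega+O_\prec(\iota),
\end{gather*}
where $A_\omega=\diag(\omega\omega^\top/2,I_{p-q})$. Apply Lemma~\ref{parts} at $u$ and at
$T$, and use \eqref{Vw}. With $a_i=X_{i1}\cdot\omega$,
\begin{multline*}
E\,\omega\cdot\Xi_1(v)\approx\tfrac12\beta z^2\sum a_i^3
+\sum a_iE\{V_1(X_i\cdot T-za_i)-V_1(X_i\cdot T)\}\\
+\frac\alpha z\sum V(za_i)X_i^\top(I-A_\omega)X_i .
\end{multline*}
The first sum is odd in $\omega$ and integrates to zero. The other two have $z$-derivatives
$O_\prec(\epsilon^2)$. This proves regularity.

It follows that $\mathcal D(x)=\Pr(Q\le x)-G_q(x)+g_q(x)B_Q(x)$ is regular. By
\eqref{smooth}, $\int h'\mathcal D=O(\|h\|_{C^6}\,n^{-c}\epsilon^2)$ for some $c>0$. Take
$h'$ to be a smooth probability density of width $n^{-c/7}$ about $x$, so that
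$\|h\|_{C^6}=O(n^{6c/7})$. Then $\mathcal D(x)$ is negligible, which is \eqref{expansion}
for the smoothed statistics.

\medskip\noindent\textbf{Step 6. Removing the smoothing.}
We restore the subscript $w$. Since $\Lambda-\Lambda_w\prec nw^2$, the expansion for
$\Lambda$ follows at once. By \eqref{post},
\[
\pi_{w,1}-\pi_1=(T-T_w)_1\cdot\nabla\phi_q+O_\prec(\kappa\epsilon).
\]
The first term integrates to zero over a centred ball. This proves the expansion for $W$.
For $S$ the regions in \eqref{polar} are within $O_\prec(\epsilon)$ of such a ball, so
\[
\Pr(S\le x)-\Pr(S_w\le x)\approx zp_0(z)\int E\varphi(\omega,x)\,\dd\omega,\qquad
\varphi=\log(r/r_w)\prec\kappa .
\]
We truncate $\varphi$ to $[-1,1]$, which changes it only on an exceptional event. It remains
to show that the last integral is negligible.

\smallskip\emph{The case $\nu>0$.} Put $D=U-U_w$ and $u_w=T_w-v_w(\omega,x)$. Here
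$n^{1/2}\kappa\le n^{-3\nu/4}$. By Lemma~\ref{basic}(b), the increments of $D$ over
distances $O_\prec(\kappa)$ are therefore negligible, and so is $\kappa\iota$. Linearising
the likelihood equation and \eqref{station} gives
\[
T-T_w\approx D(T_w),\qquad2z\varphi\approx\omega\cdot\{D_1(T_w)-D_1(u_w)\}.
\]
For $u=T_w$ or $u_w$, and $s_i=X_i\cdot u$, integration by parts yields
\[
ED(u)=E\sum X_i\psi(e_i)(\rho-\rho_w)(e_i-s_i)
+E\sum X_i(\psi-\psi_w)(e_i-s_i)\,X_i\cdot\partial_iu .
\]
By \eqref{envelope}, Lemma~\ref{basic}(a) and the Cauchy--Schwarz inequality, the two sums
are $O_\prec(n^{1/2}w^2)$ and $O_\prec(n^{-1/2}w^{2\nu})$. Both are negligible.

\smallskip\emph{The case $\nu=0$.} Linearisation now fails, because one jump of the score is
as large as the term being computed. We show that $\varphi$ averages out over a short range
of $x$, and then that its mean is almost constant on that range. Recall that
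$\epsilon=n^{-0.25}$, $\kappa=n^{-0.48}$ and $nw^2=\kappa^2$. Put $\eta=n^{-0.4}$.

Let $\mathcal M(x)$ be the maximum of $L(T-v)+x\log r$ over $v=(r\omega,v_2)$. Then
$\mathcal M'(x)=\log r(\omega,x)$. The difference $\mathcal M-\mathcal M_w$ lies between the
values of $L(T-\cdot)-L_w(T_w-\cdot)$ at $v_w$ and at $v$. Hence
\[
\mathcal M(x)-\mathcal M_w(x)=(T-T_w)\cdot U_w\{T_w-v_w(\omega,x)\}+O_\prec(\kappa^2).
\]
As $x$ increases by $\eta$, the point $v_w$ moves by $O_\prec(\eta)$. By \eqref{station} and
Lemma~\ref{basic}(b), the score on the right changes by
$\{(x+\eta)^{1/2}-x^{1/2}\}(\omega,0)+O_\prec(\epsilon\eta^{1/2})$. The main term is odd in
$\omega$, so
\begin{equation}\label{window}
\frac1\eta\int_x^{x+\eta}\{\varphi(\omega,x')+\varphi(-\omega,x')\}\dd x'
\prec\kappa\epsilon\eta^{-1/2}+\kappa^2/\eta\prec n^{-0.53}.
\end{equation}
The proof will be complete once we show that
\begin{equation}\label{flat}
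E\varphi(\omega,x')\approx E\varphi(\omega,x),\qquad x\le x'\le x+\eta .
\end{equation}

We do this by dilating the errors near the jumps. Let $b_0=E\psi_0'(e_1)\ge0$, and define
$t=O(\eta)$ by $x'=(1+t)(1+b_0t)x$. Let $\varsigma$ be smooth, equal to one on $[-1,1]$ and
zero outside $[-2,2]$. With $\ell=n^{-0.49}$, put
\[
\chi(e)=\sum_j(e-c_j)\,\varsigma\{(e-c_j)/\ell\},\qquad e_i^\dagger=e_i+t\chi(e_i).
\]
A dagger marks objects computed from the $e_i^\dagger$. A change of variables gives
\begin{equation}\label{change}
E\Phi=E(\Phi^\dagger\mathcal R),\qquad
\mathcal R=\prod_i\{1+t\chi'(e_i)\}f(e_i^\dagger)/f(e_i),
\end{equation}
for bounded $\Phi$. The factors of $\mathcal R$ are independent with mean one. Each is
$1+O(t)$ and differs from one with probability $O(\ell)$. Thus
$\mathcal R-1\prec\eta(n\ell)^{1/2}=n^{-0.145}$, and $E\mathcal R^2$ and $E\mathcal R^{-1}$
are bounded. In particular, our $\prec$ bounds hold for the dilated sample too.

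For $|u|\le\log^2n$ we claim that
\begin{equation}\label{dilate}
\frac{L^\dagger\{(1+t)u\}}{1+t}=L(u)-\frac{b_0t}2|u|^2+\mathcal E(u),\qquad
\nabla\mathcal E\prec\eta\kappa,
\end{equation}
and likewise for $L_w$. The numbers $e_i^\dagger-c_j-(1+t)X_i\cdot u$ and
$e_i-c_j-X_i\cdot u$ have the same sign, so the jump part of the score is unchanged. Its
smoothed version changes by $O(t)$ for $O_\prec(nw)$ indices, which contributes
$O_\prec(\eta\kappa)$. In the remaining part $U^0(u)=\sum X_i\psi_0(e_i-X_i\cdot u)$, moving
the errors costs $O_\prec(tn^{1/2}\ell^2)=O_\prec(\eta\kappa)$. Finally, Bernstein's
inequality gives
\begin{equation}\label{lip}
U^0(u)-U^0(v)=-b_0(u-v)+O_\prec(n^{-1/2}|u-v|+n^{-2}),
\end{equation}
also after smoothing. This proves \eqref{dilate}.

If $b_0=0$, then $\psi_0$ and $\mathcal E$ are constant, and $T^\dagger=(1+t)T$. If $b_0>0$,
then \eqref{lip} supplies strong concavity at distances above $n^{-1}$. In either case
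\[
\varrho:=T^\dagger/(1+t)-T\prec\eta(|T|+\kappa).
\]
The same holds for $T_w$, since $J-I\prec\iota$.

Work now on the event $\mathcal B=\{|T|\le2n^{-1/2}\}$, where $\varrho\prec\eta\kappa$. The
point $v=v(\omega,x)$ maximises $F(v)=L(T-v)+x\log r$. By \eqref{dilate}, the point
$\bar v=v^\dagger(\omega,x')/(1+t)$ maximises $F$ plus
\[
\{L(T+\varrho-v)-L(T-v)\}+b_0t\{x\log r-|T+\varrho-v|^2/2\}+\mathcal E(T+\varrho-v).
\]
Both points lie within $O_\prec(\epsilon)$ of $(z\omega,0)$. In that neighbourhood the first
brace oscillates by $O_\prec(\eta\kappa\epsilon)$, and the rest has gradient
$O_\prec(\eta\epsilon)$. With $d=|\bar v-v|$, it follows that
\[
F(v)-F(\bar v)\prec\eta\epsilon(d+\kappa).
\]
If $d\ge\kappa$, Lemma~\ref{basic}(b) makes the left side at least $d^2/4$, a contradiction.
So $d<\kappa$. Since $L$ is concave and the logarithm is strongly concave near $z$, the left
side is also at least a constant times $(\bar r-r)^2$. Therefore
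$\bar r-r\prec(\eta\epsilon\kappa)^{1/2}=n^{-0.565}$. The same argument applies to $r_w$,
and the factors $1+t$ cancel in the ratio. Thus
\[
\varphi^\dagger(\omega,x')-\varphi(\omega,x)\prec n^{-0.565}\quad\text{on }\mathcal B .
\]

To pass from $\mathcal B$ to the whole sample space, we use that $\varphi$ is
$\mathcal A$-measurable. Let $\mathcal K$ be a Lipschitz density supported in the unit ball
of $\mathbb R^p$, and put $\mathcal K_n(u)=n^{p/2}\mathcal K(n^{1/2}u)$. By \eqref{post},
\[
E\{\varphi\,\mathcal K_n(T)\}\approx\phi_p(0)E\varphi,\qquad
\Pr(\mathcal B)=O(n^{-p/2}).
\]
Outside an exceptional event, $\mathcal K_n(T^\dagger)$ and $\mathcal K_n(T)$ vanish off
$\mathcal B$. On $\mathcal B$ they differ by $O_\prec(n^{p/2-0.38})$. Apply \eqref{change}
to $\Phi=\varphi(\omega,x')\mathcal K_n(T)$. We obtain
\[
E[\{\varphi(\omega,x')-\varphi(\omega,x)\}\mathcal K_n(T)]
\prec n^{-0.565}+\kappa n^{-0.145}+\kappa n^{-0.38},
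\]
which is negligible. This proves \eqref{flat} and, with \eqref{window}, the theorem.\qed

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{thm2}}

Let $n=2m+1$, $\delta=n^{-1/2}$, $|\sum\sgn e_i|=2k-1$ and $z=(2k-1)\delta$. Given $k$, the
absolute median is the $k$th smallest of $m+k$ standard exponential variables. So $S$ has
the conditional law of
\[
(2k-1)\sum_{l=1}^k\frac{E_l}{m+l},
\]
with $E_l$ independent standard exponential. By the midpoint rule, its first three cumulants
are
\[
z^2+\delta(z-z^3/2)+\delta^2(z^4/3-z^2),\qquad
2\delta z^3+2\delta^2(z^2-z^4),\qquad8\delta^2z^4 .
\]
The errors, and the cumulants of orders four to six, are $O(\delta^3)$ times a polynomial in
$z$. Let $h$ be as in Step 4, and write $x=z^2$. Taylor expansion gives, with an error of
the same form,
\begin{multline*}
E\{h(S)\mid z\}=h+\delta\{(z-z^3/2)h'+z^3h''\}\\
+\delta^2\Bigl\{\Bigl(\frac{x^2}3-x\Bigr)h'
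+\Bigl(\frac{3x}2-\frac{3x^2}2+\frac{x^3}8\Bigr)h''
+\Bigl(\frac{7x^2}3-\frac{x^3}2\Bigr)h'''+\frac{x^3}2h^{(4)}\Bigr\}.
\end{multline*}
Each term is a smooth function of $\delta\sum\sgn e_i$, because $h'$ vanishes near zero. The
Edgeworth expansion for smooth functions therefore applies, with fourth cumulant
$-2\delta^2$.

Integration by parts turns a term $c(x)h^{(j)}(x)$ into the contribution
$(-1)^j(cg_1)^{(j-1)}$ to the distribution function. The two terms of order $\delta$ cancel.
Those of order $\delta^2$ give $\{(x-1)/16+x/2-x^2/6\}g_1(x)$, and the fourth cumulant adds
$(x^2/6-x/2)g_1(x)$. The stated expansion thus holds after integration against $h'$, with
error $O(\delta^3\|h\|_{C^{j_0}})$ for a fixed $j_0$.

To pass to indicators, let $\varsigma$ be smooth, compactly supported in $(0,\infty)$, and
equal to one near the values of $x^{1/2}$ of interest. We claim that
\[
E\{\varsigma(z)\exp({\rm i}tS)\}=O\{(1+|t|)^{-A}\}
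\]
for every $A$, uniformly in large $n$. On the support of $\varsigma$, the conditional
characteristic function has modulus at most $(1+ct^2/n)^{-c\sqrt n}$. This proves the claim
for $|t|\ge n^{0.3}$.

For smaller $|t|$, write the conditional characteristic function as
$\exp\{{\rm i}tz^2+\Psi(z,t)\}$, and extend it to real $k$ by gamma functions. Its cumulant
series converges geometrically. It gives ${\rm Re}\,\Psi\le-c\delta t^2$ and
$\partial_z^j\Psi=O\{\delta(1+t^2)\}$ for every $j$. Hence $\exp\Psi$ has bounded
$z$-derivatives of all orders. By Stirling's formula, so has $\delta^{-1}$ times the
binomial probability of $z$. Poisson summation now yields integrals with phases
$tz^2-\pi jz/\delta$, $j\in\mathbb Z$. For $|t|\ge1$ their derivatives have modulus at least
$c(|t|+|j|/\delta)$, and repeated integration by parts proves the claim.

The law of $S$ weighted by $\varsigma(z)$ thus has a density whose derivatives are bounded
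uniformly in $n$. The rest of the law puts mass $O(n^{-A})$ near $x$, since
$S-z^2\prec n^{-1/4}$. Convolve the indicator of $(-\infty,x]$ with a smooth compactly
supported kernel of width $n^{-1/(4j_0)}$ and sufficiently many vanishing moments. This
changes both sides of the expansion by $o(n^{-1})$, and the error for the resulting $h$ is
$O(n^{-5/4})$.\qed

\subsection*{Proof of Corollary \ref{unknown}}

Take $\sigma=1$, and subtract a constant so that $\rho(0)=0$. In both families $\rho$ is
positively homogeneous of degree $b=1+\nu$, and $\theta$ and $\sigma$ are orthogonal. The
estimator $\widehat s=\widehat\sigma^{\,b}=(b/n)\sum\rho(e_i-X_i\cdot T)$ is
$\mathcal A$-measurable. Since $bE\rho(e_1)=E\{e_1\psi(e_1)\}=1$ and $L(T)-L(0)\prec1$,
\[
\widehat s-1\prec n^{-1/2},\qquad E\widehat s-1\prec n^{-1}.
\]
The restricted estimator is $\widehat s+b\Lambda/(2n)$. Up to $O_\prec(n^{-1})$, the three
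new statistics are therefore $S/\widehat s$, $\Lambda/\widehat s$ and
$W/\widehat s^{\,2/b}$. It suffices to prove \eqref{expansion} for $\Pr(Q\le xs)$, where $s$
is $\widehat s$ or $\widehat s^{\,2/b}$ truncated to $[1/2,2]$.

Formula \eqref{polar} holds with $xs$ in place of $x$. For each smoothed statistic, implicit
differentiation gives $\partial_xr_w=(2x^{1/2})^{-1}+O_\prec(\iota)$. Hence
\[
\Pr(Q_w\le xs)-\Pr(Q_w\le x)=xg_q(x)E(s-1)+O_\prec(n^{-1/2}\iota),
\]
which is negligible.

Step 6 also holds with threshold $xs$, for the following reasons. If $\nu>0$, the derivative
$\partial_iu_w$ gains a term of size $|\partial_is|\prec n^{-1}$, which does not affect the
bound on $ED(u_w)$. If $\nu=0$, then \eqref{window} is a pathwise bound and is unaffected.
The dilation changes $s$ by $O_\prec(n^{-1})$. Since $r$ and $x/r$ are both nondecreasing in
$x$, and likewise for $r_w$, this changes $\varphi$ by $O_\prec(n^{-1})$. So \eqref{flat}
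still holds. The proofs of Corollaries \ref{rank} and \ref{correct} now apply unchanged.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bickel, P.J., Ghosh, J.K. (1990). A decomposition for the likelihood ratio statistic
and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.} 18, 1070--1090.
\item Burnashev, M.V. (1996). Asymptotic expansions for median estimate of a parameter.
\emph{Theory Probab. Appl.} 41, 632--645.
\item Cordeiro, G.M., Ferrari, S.L.P. (1991). A modified score test statistic having
chi-squared distribution to order $n^{-1}$. \emph{Biometrika} 78, 573--582.
\item Daniels, H.E. (1961). The asymptotic efficiency of a maximum likelihood estimator.
\emph{Proc. Fourth Berkeley Symp.} 1, 151--163.
\item De Angelis, D., Hall, P., Young, G.A. (1993). Analytical and bootstrap approximations
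to estimator distributions in $L^1$ regression. \emph{J. Amer. Statist. Assoc.} 88,
1310--1316.
\item Erd\H os, L., Knowles, A., Yau, H.-T. (2013). Averaging fluctuations in resolvents of
random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.
\item Ferrari, S.L.P., Uribe-Opazo, M.A. (2001). Corrected likelihood ratio tests in a class
of symmetric linear regression models. \emph{Braz. J. Probab. Stat.} 15, 49--67.
\item Fisher, R.A. (1934). Two new properties of mathematical likelihood.
\emph{Proc. R. Soc. Lond. A} 144, 285--307.
\item Franguridi, G., Gafarov, B., W\"uthrich, K. (2021). Conditional quantile estimators:
a small sample theory. arXiv:2011.03073.
\item Ghosh, J.K., Mukerjee, R. (1991). Characterization of priors under which Bayesian and
frequentist Bartlett corrections are equivalent in the multiparameter case.
\emph{J. Multivariate Anal.} 38, 385--393.
\item Horowitz, J.L. (1998). Bootstrap methods for median regression models.
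\emph{Econometrica} 66, 1327--1351.
\item Koenker, R., Bassett, G. (1982). Tests of linear hypotheses and $l_1$ estimation.
\emph{Econometrica} 50, 1577--1583.
\item Korolev, R.A., Bening, V.E. (2008). Asymptotic expansions for the power of the
criteria in the case of a Laplace distribution. \emph{Vestnik TvGU, Ser. Prikl. Mat.} 10,
97--107.
\item Lawley, D.N. (1956). A general method for approximating to the distribution of
likelihood ratio criteria. \emph{Biometrika} 43, 295--303.
\item Medeiros, F.M.C., Ferrari, S.L.P. (2017). Small-sample testing inference in symmetric
and log-symmetric linear regression models. \emph{Stat. Neerl.} 71, 200--224.
arXiv:1602.00769.
\item Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a
continuous population of any given form. \emph{Biometrika} 30, 391--421.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes.
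\emph{Ann. Statist.} 40, 1714--1736.
\item Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.} 9, 1135--1151.
\item Terrell, G.R. (2002). The gradient statistic. \emph{Computing Science and Statistics}
34, 206--215.
\item Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J. (2013). Gradient statistic: higher-order
asymptotics and Bartlett-type correction. \emph{Electron. J. Stat.} 7, 43--61.
arXiv:1206.2206.
\end{list}
}
\end{document}
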